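\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\def\E{{\mathbf E}}
\def\Prob{{\mathbf P}}
\def\ind{{\mathbf 1}}
\def\eps{\varepsilon}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}[Theorem]{Proposition}
\newenvironment{Proof}[1][.]{\medskip\noindent\textbf{Proof}#1 }
  {\hspace*{0mm}\hfill$\Box$\medskip}

\begin{document}

\title{A Kraft Inequality for Adaptive Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poland showed that against an adaptive bandit with countably many experts, the
expected regret to an expert of prior weight $w$ can be kept at
$O(w^{-11}+T^{3/4}\log\frac1w)$ for all $T$. Under a mild growth condition, we
determine up to a constant factor \emph{all} attainable bounds of this kind. A
family of bounds can hold with high probability, for all experts and times
together, if and only if the smallest of them pays for a code with one word for
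each expert and each doubling of time. For expected regret, the same criterion
holds with all word lengths equal to one. As a consequence, the optimal
replacement for $w^{-11}$ is $w^{-3/2}$ in expectation and
$(\frac1w\log\frac ew)^{3/2}$ with high probability. At a given time, the bounds
$O(\sqrt T/w)$ can hold simultaneously against an adaptive adversary if and only
if the prior has finite entropy, while every prior works against an oblivious
one. Finally, sublinear regret bounds for all experts are compatible with a bound
$O(f(T))$ for a favored expert, at all times and with high probability, exactly
when $f$ grows faster than $\log T\log\log T$.
\end{abstract}

\section{Introduction}\label{secIntro}

In the adversarial bandit problem \cite{Auer}, a \emph{master} algorithm follows
one of several \emph{experts} in each time step and observes only that expert's
cost. Its regret to an expert is the difference of their cumulative costs. With
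infinitely many experts, no sublinear regret bound can hold uniformly. The bound
has to depend on the expert, usually through a prior weight $w^i$. Under full
observation this dependence is only logarithmic \cite{HP}. Under bandit feedback
it is much stronger, because every expert has to be explored at the expense of
all the others.

Poland \cite[Sec.~5]{Poland}, improving on \cite{PH}, gave a variant of Follow the
Perturbed Leader (FPL) with expected regret
\begin{equation}\label{eqPoland}
O\Big(\big(\tfrac1{w^i}\big)^{11}+T^{\frac34}\log\tfrac1{w^i}\Big)
\end{equation}
for each expert $i$, each time $T$, and each adaptive adversary. He noted that
the two exponents can be traded against each other. We ask which bounds are
possible at all in this game. There are two versions of the question. One may
bound the expected regret to each fixed expert, as in (\ref{eqPoland}). Or one may
require that with high probability the \emph{actual} regret obeys the bounds for
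all experts together. The second version is the one that allows a comparison
with the best expert in hindsight, since against an adaptive adversary this expert
is random. The distinction is discussed by Dani and Hayes \cite{DH}.

The closest earlier result is due to Lattimore \cite{Lattimore}. For finitely many
stochastic arms and a known horizon $T$, he showed that the attainable vectors of
expected regrets are essentially those with
$B^i\geq\min\{T,\sum_{j\neq i}T/B^j\}$. In the adversarial case, his upper bound
loses a logarithmic factor. Koolen \cite{Koolen} studied the analogous frontier
under full observation. Work on the actual regret has concentrated on $n$ experts
with a common bound. Here $O(\sqrt{nT\log(n/\delta)})$ is attainable with
probability $1-\delta$ \cite{Auer,Neu}, the $\log n$ can be removed against
oblivious adversaries \cite{AB}, and $\Omega(\sqrt{nT\log(1/\delta)})$ is necessary
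\cite{GL}.

Our concern is with unequal bounds, infinitely many experts, and unbounded time.
We give a necessary and sufficient condition for both versions of the question
(Section \ref{secMain}). For the actual regret, the condition is a Kraft
inequality. The main step is the lower bound (Section \ref{secLower}). We
construct an adversary against which the costs that the master pays for
exploration are, after rescaling, the word lengths of a code. A matching master is
given in Section \ref{secUpper}. In Section \ref{secInfinite} we derive the optimal
form of (\ref{eqPoland}), an entropy criterion for the prior, and the smallest
regret that can be promised to a single favored expert.

\section{Regret bounds $\Leftrightarrow$ code lengths}\label{secMain}

The experts are numbered $i=0,1,2,\ldots$; finite classes are allowed too. At time
$t$, the adversary fixes costs $c_t^i\in[0,1]$. The master then draws an expert
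$I_t$ and observes $c_t^{I_t}$. An \emph{adaptive} adversary may let $c_t$ depend
on $I_1,\ldots,I_{t-1}$, an \emph{oblivious} one may not. A randomized adversary is
a mixture of deterministic ones of the same type, so we may use it in lower
bounds. We write $c^i_{1:T}=\sum_{t\leq T}c_t^i$ and $c^i_{<t}=c^i_{1:t-1}$, and
denote the actual regret by
\[
R_T^i=\sum_{t=1}^Tc_t^{I_t}-c^i_{1:T}.
\]
Logarithms are natural, and $\E[X;F]$ means $\E[X\ind_F]$.

Fix $0\leq\alpha<1$. An \emph{envelope} is a family $B$ of bounds
$B_T^i\in[1,\infty]$, nondecreasing in $T$, such that $B_T^0\leq B_T^i$ for all $i$
and $B_T^0/T^\alpha$ is finite and nonincreasing. Thus expert $0$ is the most
favored one, and the growth condition concerns only this expert. The envelope is
\emph{attainable in expectation} if some master satisfies $\E R_T^i\leq B_T^i$ for
all $i$, all $T$, and all adaptive adversaries. It is \emph{$\delta$-attainable} if
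some master satisfies
\[
\Prob\big[R_T^i\leq B_T^i\mbox{ for all $i$ and all $T$}\big]\geq1-\delta
\]
against all adaptive adversaries.

Put $b_k^i=B^i_{2^k}$. A pair $(i,k)$ with $i\geq1$ and $k\geq0$ is \emph{active}
if $b_k^i<2^k$, that is, if the bound is not trivial. We assign \emph{lengths}
$\ell_k^i$ to the active pairs and consider two conditions:
\begin{align}
\sum_{(i,k)\ \mathrm{active},\ k\leq K}\ell_k^i\,\frac{2^k}{b_k^i}&\ \leq\ b_K^0
\quad\mbox{for all }K\geq0,\label{eqBudget}\\
\sum_{(i,k)\ \mathrm{active}}e^{-\ell_k^i}&\ \leq\ \delta.\label{eqKraft}
\end{align}
We call $B$ \emph{$\delta$-affordable} if some lengths satisfy both conditions, and
\emph{affordable} if (\ref{eqBudget}) holds with all lengths equal to $1$. Always
$0<\delta\leq\frac14$, so that (\ref{eqKraft}) forces $\ell_k^i\geq1$.

\begin{Theorem}\label{thMain}
There is a constant $C$, depending only on $\alpha$, such that for every envelope
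$B$ and every $0<\delta\leq\frac14$ the following holds.
\begin{itemize}
\item[(a)] If $B$ is $\delta$-attainable, then $CB$ is $\delta$-affordable. If $B$
is $\delta$-affordable, then $CB$ is $\delta$-attainable.
\item[(b)] If $B$ is attainable in expectation, even only against oblivious
adversaries, then $CB$ is affordable. If $B$ is affordable, then $CB$ is attainable
in expectation.
\end{itemize}
\end{Theorem}

The conditions may be read as follows. Around time $2^k$, the master has to test
whether expert $i$ is better than expert $0$ by about $b_k^i/2^k$ per step. A test
with error probability $e^{-\ell}$ costs about $\ell\,2^k/b_k^i$, and this amount
is added to the regret to expert $0$. So (\ref{eqBudget}) is a budget, and the
Kraft inequality (\ref{eqKraft}) is a union bound over the tests. The theorem
asserts that no master can avoid this union bound, either across experts or
across time.

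We will repeatedly use Ville's inequality: if $(Y_t)$ is a positive
supermartingale with $Y_0=1$, then $\xi=\log\sup_tY_t$ satisfies
\begin{equation}\label{eqVille}
\xi\geq0\quad\mbox{and}\quad\Prob[\xi\geq x]\leq e^{-x}\mbox{ for all }x\geq0.
\end{equation}

\section{An adversary that withdraws its offers}\label{secLower}

Fix an envelope $B$ and a master. In this section, \emph{epoch} $k$ consists of the
times $2^{k-1}<t\leq2^k$. Let $V$ be a finite set of pairs $\nu=(i,k)$ with
$i\geq1$, together with numbers $A_\nu$ such that
\begin{equation}\label{eqSparse}
200\max\{b_k^i,2^{k/2}\}\leq A_{(i,k)}\leq\tfrac14 2^k
\qquad\mbox{and}\qquad A_{(i,k')}\geq16A_{(i,k)}\mbox{ if }k'>k.
\end{equation}
Let $V_K$ be the set of pairs in $V$ with $k\leq K$. Define
\[
\eps_\nu=\frac{A_\nu}{2^k}\leq\frac14
\qquad\mbox{and}\qquad
\lambda_\nu=2\log\frac{1+2\eps_\nu}{1-2\eps_\nu}\leq9\eps_\nu.
\]
Each pair $\nu=(i,k)\in V$ has a hidden \emph{type}, good or bad. During epoch $k$,
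the costs of expert $i$ are independent Bernoulli variables, with mean
$\frac12-\eps_\nu$ if $\nu$ is good and $\frac12+\eps_\nu$ if $\nu$ is bad. All
other costs, including those of expert $0$, equal $\frac12$. No regret changes after
the last epoch occurring in $V$, so we may end the game there.

The \emph{transcript} $h$ is the list of all decisions and observed costs. Let
\[
X_\nu=\sum_{t\ \mathrm{in\ epoch}\ k,\ I_t=i}\big(c_t^i-\tfrac12\big)
\qquad\mbox{and}\qquad Z_\nu=\lambda_\nu X_\nu.
\]
These functions of $h$ have two meanings:
\begin{equation}\label{eqTwo}
R^0_{2^K}=\sum_{\nu\in V_K}\frac{Z_\nu}{\lambda_\nu}
\qquad\mbox{and}\qquad
\Prob[h\mid\mbox{types}]=\Prob[h\mid\mbox{all bad}]\prod_{\nu\ \mathrm{good}}e^{-Z_\nu}.
\end{equation}
Indeed, the master's sampling probabilities cancel in the likelihood ratio, and
each cost $1$ or $0$ observed on a good pair contributes a factor
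$e^{-\lambda_\nu/2}$ or $e^{\lambda_\nu/2}$, respectively.

We call $\nu=(i,k)$ \emph{light} if expert $i$ is played in at most half of the
steps of epoch $k$, and \emph{heavy} otherwise. Half an epoch has $2^{k-2}$ steps,
and $\eps_\nu2^{k-2}=A_\nu/4$. Two more facts follow from (\ref{eqSparse}).
\begin{itemize}
\item[(F1)] Before epoch $k$, the means of expert $i$ exceed $\frac12$ by a total
of at most $\sum_{k'<k}A_{(i,k')}/2\leq A_\nu/30$.
\item[(F2)] A sum of at most $2^k$ martingale differences, each of variance at most
$1$, has absolute value at least $A_\nu/8$ with probability at most
$64/200^2<0.01$. This is Chebyshev's inequality.
\end{itemize}

We begin with fixed types, for which the adversary is oblivious. The argument is a
version for many epochs of the change of measure in \cite{Auer} and
\cite[Thm.~1]{Lattimore}. The use of expert-dependent gaps comes from the latter.

\begin{Prop}\label{propObl}
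Suppose that the master attains $B$ against oblivious adversaries, either in
expectation or with probability $\frac34$. Then
$\sum_{\nu\in V_K}1/\lambda_\nu\leq\frac52b_K^0$ for all $K$.
\end{Prop}

\begin{Proof}
Let $\Prob_*$ be the law of the game if all pairs are bad, and $\Prob_\nu$ the law
if only $\nu=(i,k)$ is good. We split each regret into the sum of its conditional
means given the past and $I_t$, called the drift, and a martingale. Under
$\Prob_*$, the drift of $R^0_{2^k}$ is at least
$\frac14A_\nu\ind_{\nu\ \mathrm{heavy}}$. Under $\Prob_\nu$, the drift of
$R^i_{2^k}$ is at least $\frac14A_\nu\ind_{\nu\ \mathrm{light}}-\frac1{30}A_\nu$ by
(F1).

Let $S$ be the sure event in the expectation case, and the event that
$R_T^0\leq B_T^0$ for all $T$ in the probability case. It is determined by the
transcript. We claim that
\[
\Prob_*[S,\ \nu\mbox{ light}]\geq0.74
\qquad\mbox{and}\qquad\Prob_\nu[\nu\mbox{ light}]\leq0.26.
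\]
Recall that $b_k^0\leq b_k^i\leq A_\nu/200$. In the expectation case, the drifts give
$\Prob_*[\nu\mbox{ heavy}]\leq\frac4{200}$ and
$\Prob_\nu[\nu\mbox{ light}]\leq\frac4{200}+\frac4{30}$. In the probability case,
suppose that $\nu$ is heavy under $\Prob_*$, or light under $\Prob_\nu$. Then the
respective drift is at least $A_\nu/5$, so $B$ is violated unless the martingale is
below $-A_\nu/8$. The claim follows from (F2).

For each event $F$ determined by the transcript, (\ref{eqTwo}) gives
$\E_*[e^{-Z_\nu};F]=\Prob_\nu[F]$. By Jensen's inequality,
$\E_*[Z_\nu;F]\geq\Prob_*[F]\log(\Prob_*[F]/\Prob_\nu[F])$. We apply this to the
parts of $S$ where $\nu$ is light and heavy, and obtain
\[
\E_*[Z_\nu;S]\geq0.74\log\tfrac{0.74}{0.26}-\tfrac1e\geq\tfrac25.
\]
Hence $\frac25\sum_{\nu\in V_K}1/\lambda_\nu\leq\E_*[R^0_{2^K};S]\leq b_K^0$.
\end{Proof}

This argument hides one good pair at a time. If many pairs were good, the master
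could find one of them and use the profit to compensate for missing the others.
An adaptive adversary can prevent this by the following rule, which is a one-sided
sequential likelihood ratio test \cite{Wald} run on the master's observations.

\begin{quote}
Make each pair good with probability $\frac1{10}$, independently. As soon as the
running value of $Z_\nu$ is at most $-3$, \emph{withdraw} $\nu=(i,k)$: whatever its
type, expert $i$ has cost $\frac12$ for the rest of epoch $k$.
\end{quote}

\begin{Prop}\label{propAd}
Suppose that the master attains $B$ with probability $1-\delta$ against adaptive
adversaries. Then there are lengths $\ell_\nu$ such that
\[
\sum_{\nu\in V}e^{-\ell_\nu}\leq\delta\qquad\mbox{and}\qquad
\sum_{\nu\in V_K}\frac{\ell_\nu}{\lambda_\nu}\leq41\,b_K^0\quad\mbox{for all }K.
\]
\end{Prop}

\begin{Proof}
We use the adversary just described. Withdrawals depend only on the transcript,
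so (\ref{eqTwo}) remains valid. Therefore, given $h$, the types are independent,
and the odds that $\nu$ is good are $\frac19e^{-Z_\nu}$. Unobserved costs influence
neither the master nor the adversary. So given $h$ and the types, they are
independent and have their prescribed laws.

The steps of $Z_\nu$ have size at most $\lambda_\nu/2<2$, hence $Z_\nu\geq-5$.
Together with Proposition \ref{propObl}, this limits the master's profit on every
transcript:
\begin{equation}\label{eqProfit}
\sum_{\nu\in U}X_\nu\geq-13\,b_K^0\qquad\mbox{for all $K$ and all }U\subseteq V_K.
\end{equation}
Let $G$ be the set of transcripts with $\Prob[B\mbox{ is violated}\mid h]\leq2\delta$.
By Markov's inequality, $\Prob[G]\geq\frac12$. Since $R^0$ is determined by $h$ and
$2\delta<1$, we have $R^0_{2^K}\leq b_K^0$ on $G$ for all $K$. Call a pair
\emph{open} if it is light and never withdrawn, and let $O_\nu$ be the event that
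$\nu$ is open. This event is also determined by $h$.

First we show that every $\nu=(i,k)$ satisfies
\begin{equation}\label{eqOpen}
\Prob[G\cap O_\nu]\geq\tfrac13.
\end{equation}
The pair is good with probability $0.1$. Condition on its being bad. Then the
running value of $e^{-Z_\nu}$ is a martingale, so $\nu$ is withdrawn with
probability at most $e^{-3}<0.05$. Let $n_\nu$ count the plays of expert $i$ in
epoch $k$ before any withdrawal. Then (F2) applies to $X_\nu-\eps_\nu n_\nu$. If
$\nu$ is heavy and never withdrawn, then $\eps_\nu n_\nu\geq A_\nu/4$. On $G$,
however, (\ref{eqProfit}) gives $X_\nu\leq14b_k^0\leq0.07A_\nu$. So these events
occur together with probability at most $0.01$. Subtracting the three
probabilities from $\frac12$ proves (\ref{eqOpen}).

Next we show that an open good pair almost always causes a violation. Condition on
$h$ and on types for which some open pair $\nu=(i,k)$ is good. We have
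\[
R^i_{2^k}=\sum_{t\leq2^k,\ I_t\neq i}\big(c_t^{I_t}-\tfrac12\big)
+\sum_{t\leq2^k,\ I_t\neq i}\big(\tfrac12-c_t^i\big).
\]
The first sum is at least $-13b_k^0\geq-0.065A_\nu$ by (\ref{eqProfit}). The second
involves only unobserved costs. As $\nu$ is open and good, (F1) shows that its mean
is at least $A_\nu/4-A_\nu/30\geq0.2A_\nu$. By (F2), with probability at least
$0.99$ we get $R^i_{2^k}\geq0.01A_\nu>b_k^i$.

Consequently, given a transcript in $G$, some open pair is good with probability at
most $2\delta/0.99\leq2.1\delta$. By independence of the types, this means that
\[
1+\frac19\sum_{\nu\ \mathrm{open}}e^{-Z_\nu}
\leq\prod_{\nu\ \mathrm{open}}\Big(1+\frac19e^{-Z_\nu}\Big)
\leq\frac1{1-2.1\delta}\leq1+5\delta.
\]
Thus the rescaled exploration costs obey a Kraft inequality on each transcript in
$G$:
\begin{equation}\label{eqPathKraft}
\sum_{\nu\ \mathrm{open}}e^{-Z_\nu}\leq45\,\delta.
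\end{equation}

It remains to average over the transcripts. Put
$\ell_\nu=5+\E[Z_\nu\mid G\cap O_\nu]$. By Jensen's inequality, (\ref{eqOpen}), and
(\ref{eqPathKraft}),
\[
\sum_{\nu\in V}e^{-\ell_\nu}\leq3e^{-5}\sum_{\nu\in V}\E[e^{-Z_\nu};G\cap O_\nu]
\leq135e^{-5}\delta\leq\delta.
\]
Since $Z_\nu+5\geq0$, we also have $\ell_\nu\leq3\E[Z_\nu+5;G]$. With (\ref{eqTwo})
and Proposition \ref{propObl}, we conclude
\[
\sum_{\nu\in V_K}\frac{\ell_\nu}{\lambda_\nu}
\leq3\E[R^0_{2^K};G]+15\sum_{\nu\in V_K}\frac1{\lambda_\nu}\leq41\,b_K^0.
\]
\end{Proof}

\begin{Proof}[ of necessity in Theorem \ref{thMain}.]
Let $A_k^i$ be the least power of $16$ that is at least $200\max\{b_k^i,2^{k/2}\}$,
with $A_k^i=\infty$ if $b_k^i=\infty$. Call a pair \emph{usable} if
$A_k^i\leq2^k/4$. Proposition \ref{propObl}, applied to a single usable pair, gives
$2^k/A_k^i\leq23b_k^0\leq23b_k^i$. Moreover, either $A_k^i\leq3200\,b_k^i$ or
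$(A_k^i)^2\leq3200^2\,2^k$. In both cases $A_k^i\leq C_1b_k^i$, with an absolute
constant $C_1$.

For a usable pair $(i,k)$, let $m\geq0$ be maximal with $A^i_{k+m}=A_k^i$. It is
finite, since $A^i_k\to\infty$ as $k\to\infty$. Let $V$ be the set of all pairs
$(i,k+m)$ obtained in this way. This set satisfies (\ref{eqSparse}), but it may be
infinite. In case (a), we apply Proposition \ref{propAd} to finite sets increasing
to $V$. The length of each fixed pair stays in the interval
$[1,41\lambda_\nu b_k^0]$, so all lengths converge along a diagonal subsequence.
By Fatou's lemma and $2^k/A_\nu\leq9/\lambda_\nu$, the limits $\bar\ell_k^i\geq1$
satisfy
\[
\sum_{(i,k)\in V}e^{-\bar\ell_k^i}\leq\delta\qquad\mbox{and}\qquad
\sum_{(i,k)\in V_K}\bar\ell_k^i\,\frac{2^k}{A_k^i}\leq369\,b_K^0.
\]
In case (b), Proposition \ref{propObl} gives the second inequality with
$\bar\ell_k^i=1$.

Now assign $\ell_k^i=\bar\ell^i_{k+m}+m+1$ to each usable pair. Note that $(i,k)$ is
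determined by $(i,k+m)$ and $m$. As $\sum_{m\geq0}e^{-m-1}<1$, we get
(\ref{eqKraft}) in case (a). In both cases, $b^0_{K+m}\leq2^{\alpha m}b_K^0$ yields
\[
\sum_{(i,k)\ \mathrm{usable},\ k\leq K}\ell_k^i\,\frac{2^k}{b_k^i}
\leq369\,C_1\sum_{m\geq0}(m+2)2^{-m}b^0_{K+m}\leq C_2b_K^0,
\]
where $C_2$ depends only on $\alpha$. Finally, take $C\geq\max\{C_2,12800^2\}$. A
pair that is active for $CB$ has $C\leq Cb_k^i<2^k$. Hence it has
$A_k^i\leq3200\cdot2^k/\sqrt C\leq2^k/4$ and is usable. So (\ref{eqBudget}) holds
for $CB$, and in case (b) we may lower all lengths to $1$.
\end{Proof}

\section{A master that matches the lower bound}\label{secUpper}

We first treat a game of known length $N$. Let $J$ be a finite nonempty set of
experts other than $0$. Each $j\in J$ comes with a tolerance $0<b^j\leq N/10$ and a
length $\ell^j\geq1$. Define
\[
\eta^j=\frac{\ell^j}{b^j},\qquad\eta^0=\sum_{j\in J}\eta^j,\qquad Q=N\eta^0,\qquad
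\ell^0=\min_{j\in J}\ell^j,\qquad\theta=\frac{\ell^0}{Q}.
\]
Since $Q\geq N\ell^0/b^j$, we have $\theta\leq b^j/N\leq\frac1{10}$ for all
$j\in J$.

\begin{figure}[t!]
\def\ii{\hspace*{1.5em}}
\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
Let $d^0=(\eta^0)^{-2}$, $\kappa^0=0$, and $d^j=N$, $\kappa^j=10b^j/N$ for $j\in J$\\[0.5ex]
For $t=1,\ldots,N$\\
\ii set $x_t^j=1/\eta^j+\hat c^j_{<t}$ for $j\in J\cup\{0\}$\\
\ii find $u_t<\min_jx_t^j$ such that the $p_t^j=d^j/(x_t^j-u_t)^2$ sum to $1$\\
\ii draw $I_t$ from $p_t$ and observe its cost\\
\ii set $\gamma_t^0=\eta^0+\theta(1-p_t^0)$, and $\gamma_t^j=\eta^j$ for $j\in J$\\
\ii set $\hat c_t^j=(c_t^j+\kappa^j)/(p_t^j+\gamma_t^j)$ for $j=I_t$, and
$\hat c_t^j=0$ otherwise
\end{minipage}}
\caption{The master for a game of length $N$.}\label{figMaster}
\end{center}
\end{figure}

The master is shown in Figure \ref{figMaster}. It combines the implicitly normalized
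forecaster \cite{AB} with implicit exploration \cite{Kocak,Neu}. The surcharge
$\kappa^j$ plays the role of the index shift in \cite{Lattimore}. Expert $0$ needs
special care, because its regret is to be $O(Q)$, and $Q$ may be much smaller than
$\sqrt N$. For this reason its exploration parameter $\gamma_t^0$ depends on the
probability of playing any other expert.

\begin{Prop}\label{propEpoch}
There is a master with the following property. Against each adaptive adversary,
there are random variables $\xi^*$, $\xi^0$, and $\xi^j$ for $j\in J$, each
satisfying (\ref{eqVille}), such that for all $t\leq N$ and $j\in J$,
\[
R_t^0\leq\Big(13+\frac{\xi^*+\xi^0}{\ell^0}\Big)Q\qquad\mbox{and}\qquad
R_t^j\leq\Big(13+\frac{\xi^*}{\ell^0}\Big)Q+\Big(12+\frac{2\xi^j}{\ell^j}\Big)b^j.
\]
\end{Prop}

\begin{Proof}
If $\eta^0\geq1$, then $Q\geq N$ and any master will do. So assume $\eta^0<1$ and use
the master of Figure \ref{figMaster}. Write $\E_t$ for the expectation given the past
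and $c_t$, and let $\tilde c_t^j=c_t^j+\kappa^j\in[0,2]$. Consider the potential
\[
\Phi(x)=\max_{u<\min_jx^j}\Big\{u-\sum_{j\in J\cup\{0\}}\frac{d^j}{x^j-u}\Big\}.
\]
For $x=x_t$, the maximum is attained at $u_t$. Choosing $u=0$ shows
$\Phi(x_1)\geq-1/\eta^0-Q$. Keeping only the summand $j=0$ shows
$\Phi(x)\leq x^0-2/\eta^0$, and clearly $\Phi(x)\leq x^j$. Since
$1/\eta^0\leq1/\eta^j\leq b^j$, we get for all $j\in J$
\begin{equation}\label{eqPhi}
\Phi(x_{t+1})-\Phi(x_1)\leq Q+\min\big\{\hat c^0_{1:t},\ \hat c^j_{1:t}+2b^j\big\}.
\end{equation}

Next we compare the master's cost with the growth of $\Phi$. Fix $t$, let $j=I_t$,
drop both indices, and put $y=x-u_t$. Then $p=d/y^2$ and
$p\hat c=\tilde c-\gamma\hat c$. Using $u=u_t$ in $\Phi(x_{t+1})$ gives
\[
\Phi(x_{t+1})-\Phi(x_t)\geq\frac dy-\frac d{y+\hat c}
=\frac{p\hat c}{1+\hat c/y}\geq c+\kappa-\gamma\hat c-\frac{p\hat c^2}y.
\]
If $j=0$, then $p\hat c\leq1$, and $p\leq1$ implies $1/y\leq\eta^0$. So
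$p\hat c^2/y\leq\gamma\hat c$. If $j\in J$, then $p\hat c\leq2$ and
$2/y\leq\eta+1/(\eta y^2)\leq\gamma+pb/N$. So
$p\hat c^2/y\leq\gamma\hat c+2b/N$, while $\kappa-2b/N\geq8\theta$. In both cases,
\begin{equation}\label{eqStep}
c_t^{I_t}\leq\Phi(x_{t+1})-\Phi(x_t)+4(v_t-v_t'),
\end{equation}
where $v_t=\frac12\gamma_t^{I_t}\hat c_t^{I_t}$ and $v_t'=2\theta\ind_{I_t\neq0}$.
Both lie in $[0,1]$, so $e^{v_t-v_t'}\leq1+2v_t-\frac12v_t'$. Moreover,
\[
\E_t[2v_t]\leq\sum_j\gamma_t^j\tilde c_t^j\leq3\eta^0+\theta(1-p_t^0)
=3\eta^0+\E_t\big[\tfrac12v_t'\big].
\]
Hence $\E_te^{v_t-v_t'}\leq e^{3\eta^0}$, and Ville's inequality provides $\xi^*$
with
\begin{equation}\label{eqOverhead}
4\sum_{s\leq t}(v_s-v_s')\leq12Q+4\xi^*\leq12Q+\xi^*Q/\ell^0
\qquad\mbox{for all }t\leq N.
\end{equation}

Finally we pass from estimated to true costs. Let $\beta^0=\theta$, and
$\beta^j=\eta^j/2$ for $j\in J$. Fix any $t$ and $j$, drop the indices again, and put
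$r=\beta\tilde c$. Then $r\leq1$ and $\gamma\geq r(1-p)$. The variable
$\beta\hat c$ equals $z=r/(p+\gamma)\leq1$ with probability $p$, and $0$ otherwise.
We apply $e^a\leq1+a+a^2$, valid for $a\leq1$, to the centered variable. With
$pz\leq r$, this gives
\[
\log\E_te^{\beta\hat c}\leq pz+p(1-p)z^2\leq z\big(p+r(1-p)\big)\leq r.
\]
So $\exp\big(\beta^j(\hat c^j_{1:t}-\tilde c^j_{1:t})\big)$ is a supermartingale.
Ville's inequality provides $\xi^0$ and $\xi^j$ with
\[
\hat c^0_{1:t}\leq c^0_{1:t}+\xi^0Q/\ell^0\qquad\mbox{and}\qquad
\hat c^j_{1:t}\leq c^j_{1:t}+10b^j+2\xi^jb^j/\ell^j
\]
for all $t\leq N$. Sum (\ref{eqStep}) over time and insert these bounds,
(\ref{eqPhi}), and (\ref{eqOverhead}).
\end{Proof}

\subsection{Unbounded time}

We restart the master at the times $2^k$. Run $k$ covers $2^k\leq t<2^{k+1}$ and has
length $N=2^k$. Given tolerances $\tilde b_k^i$ for all $i\geq1$, we let
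$J=\{i:\tilde b_k^i\leq2^k/10\}$ in this run. The other experts are ignored, much as
with the entering times of \cite{PH,Poland}. The regret to them within the run is
at most $2^k\leq10\tilde b_k^i$. If $J$ is empty, we follow expert $0$. Let $Q_k$ be
the value of $Q$ in run $k$, with $Q_k=0$ for empty $J$.

The choice $\tilde b_k^i=b_k^i$ does not suffice. A bound such as (\ref{eqPoland})
is almost constant over many runs, and the regrets of these runs add up. We
therefore use smaller tolerances in the earlier runs.

\begin{Proof}[ of sufficiency in Theorem \ref{thMain}.]
Let $\ell_k^i\geq1$ be lengths satisfying (\ref{eqBudget}), and in case (a) also
(\ref{eqKraft}). Put $\rho=\frac{1-\alpha}2$ and
\[
\tilde b_k^i=\min_{m\geq0}2^{-\rho m}b^i_{k+m}.
\]
The minimum exists, because
$b^i_{k+m}\geq2^{k+m}/b^0_{k+m}\geq2^{k+2\rho m}/b_k^0$. Here the first inequality
follows from (\ref{eqBudget}) for active pairs and is trivial for the others. By
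definition,
\begin{equation}\label{eqSumb}
\sum_{k\leq K}\tilde b_k^i\leq\sum_{k\leq K}2^{-\rho(K-k)}b_K^i=O(b_K^i).
\end{equation}
All implied constants in this proof depend only on $\alpha$.

If $\tilde b_k^i\leq2^k/10$ and $m$ attains the minimum, then $(i,k+m)$ is active.
In run $k$ we give expert $i$ the length $\tilde\ell_k^i=\ell^i_{k+m}+m+2$. Grouping
the terms by $m$ and using (\ref{eqBudget}), we get
\begin{equation}\label{eqSumQ}
\sum_{k\leq K}Q_k\leq\sum_{m\geq0}(m+3)2^{-(1-\rho)m}b^0_{K+m}
\leq b_K^0\sum_{m\geq0}(m+3)2^{-\rho m}=O(b_K^0).
\end{equation}
In particular each $J$ is finite, since each of its experts contributes at least
$10$ to $Q_k$.

Apply Proposition \ref{propEpoch} to each run, conditionally on the past. In case
(a), consider the event that in every run $\xi^*,\xi^0\leq\ell^0$ and
$\xi^j\leq\ell^j$ for all $j\in J$. It fails with probability at most
$3\sum e^{-\tilde\ell_k^i}\leq3\delta\sum_{m\geq0}e^{-m-2}\leq\delta$. On this event,
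the regret in any initial part of run $k$ is at most $15Q_k$ to expert $0$, and at
most $14(Q_k+\tilde b_k^i)$ to expert $i\geq1$. In case (b), the same bounds hold in
expectation, since (\ref{eqVille}) implies $\E\xi\leq1$. For $T$ in run $K$, the total
is $O(b_K^i)=O(B_T^i)$ by (\ref{eqSumb}) and (\ref{eqSumQ}).
\end{Proof}

\section{Consequences for infinite expert classes}\label{secInfinite}

From now on there are infinitely many experts. A \emph{prior} consists of weights
$w^i>0$ with $\sum_iw^i\leq1$, of which $w^0$ is the largest. We use two simple
facts. If (\ref{eqBudget}) holds up to a factor $D\geq1$, then it holds exactly for
the envelope $DB$. And any $n$ lengths satisfying (\ref{eqKraft}) sum to at least
$n\log n$, by Jensen's inequality.

We start with the optimal form of (\ref{eqPoland}), which is the case
$\alpha=\frac34$, $s=\frac32$ of the next theorem. Unlike the master behind
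(\ref{eqPoland}), ours uses the observations from all steps.

\begin{Theorem}\label{thTrade}
Let $\frac12<\alpha<1$ and $s=\frac\alpha{2\alpha-1}$, and put $g_0(x)=x^s$ and
$g_1(x)=(x\log(ex))^s$. For every prior, the bound
\[
O\big(T^\alpha+g(1/w^i)\big)
\]
is attainable in expectation with $g=g_0$, and $\delta$-attainable with $g=g_1$. The
constants depend only on $\alpha$ and $\delta$. If $g\geq0$ is $o(g_0)$, respectively
$o(g_1)$, then there is a prior for which the bound is not attainable with any
constant.
\end{Theorem}

\begin{Proof}
Take $B_T^0=T^\alpha$ and $B_T^i=T^\alpha+g(1/w^i)$ for $i\geq1$. A sum of two terms
dominates each of their weighted geometric means, so
$B_T^i\geq T^{1-\alpha}g(1/w^i)^{1/s}$. For $g=g_0$ this gives
$\sum_{i\geq1}2^k/b_k^i\leq2^{\alpha k}$, so a multiple of $B$ is affordable. For
$g=g_1$ we use the lengths
\begin{equation}\label{eqLengths}
\ell_k^i=\log\frac{(k+2)^2}{w^i\delta},
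\end{equation}
which satisfy (\ref{eqKraft}). An expert with $w^i\leq\frac1{k+2}$ has
$\ell_k^i2^k/b_k^i=O(2^{\alpha k}w^i)$. There are at most $k+2$ other experts, and
each contributes $O(2^{(1-\alpha)k}\log(k+2))$. The total for each $k$ is again
$O(2^{\alpha k})$, and Theorem \ref{thMain} gives both upper bounds.

Now let $g=o(g_1)$. Put $w^0=\frac12$, and for each $m\geq1$ take a block of $n_m$
experts of weight $2^{-m-1}/n_m$. For fixed $m$, the ratio $g_1(2^{m+1}n)/g_1(n)$ is
bounded in $n$. So we can choose $n_m$ such that
$\max\{m,g(2^{m+1}n_m)\}\leq g_1(n_m)/m$. Suppose that the bound is
$\delta$-attainable. Then $DB$ is $\delta$-affordable for some constant $D$.

Let $T=2^k$ be minimal with $T^\alpha\geq g_1(n_m)/m$. The experts of block $m$ have
$B_T^i\leq2T^\alpha$, so for large $m$ their pairs $(i,k)$ are active for $DB$. Their
lengths sum to at least $n_m\log n_m$, and (\ref{eqBudget}) yields
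$n_m\log n_m\leq2D^2T^{2\alpha-1}$. Raising this to the power $s$ gives
$g_1(n_m)=O(T^\alpha)=O(g_1(n_m)/m)$, which is false for large $m$. For $g=o(g_0)$,
the argument is the same with $g_0$ in place of $g_1$ and $n_m$ in place of
$n_m\log n_m$.
\end{Proof}

At the endpoint $\alpha=\frac12$, the weight has to enter as a factor, and the
natural bound is $O(\sqrt T/w^i)$. We ask whether it can hold for all experts at a
given time $T$. So let $W_T=\sup_iw^iR_T^i$, which is nonnegative since $w^i\to0$.
The answer depends on the entropy $H(w)=\sum_iw^i\log\frac1{w^i}$.

\begin{Theorem}\label{thEntropy}
Let $w$ be a prior. The implied constants below are absolute.
\begin{itemize}
\item[(a)] There is a master with $\E R_T^i=O(\sqrt T/w^i)$ against adaptive
adversaries and $\Prob[W_T>x\sqrt T]=O(1/x)$ against oblivious ones, for all $i$,
$T$, and $x>0$.
\item[(b)] If $H(w)<\infty$, there is a master with
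$\E W_T=O\big((1+H(w))\sqrt T\big)$ against adaptive adversaries, for all $T$.
\item[(c)] If $H(w)=\infty$, then for every $x\geq1$, every sufficiently large $T$,
and every master, there is an adaptive adversary with
$\Prob[W_T>x\sqrt T]>\frac14$. The master may know $T$.
\end{itemize}
\end{Theorem}

\begin{Proof}
For (a) and (b), we use the restarted master with $\tilde b_k^i=2^{k/2}/w^i$.

For (a), take all lengths equal to $1$. Then $Q_k\leq2^{k/2}$, and summing
Proposition \ref{propEpoch} over the runs gives
$\E\max\{R_T^i,0\}=O(\sqrt T/w^i)$. For a fixed cost sequence, the minimum of
$c^i_{1:T}+x\sqrt T/w^i$ is attained at a non-random expert $i$. The event
$W_T>x\sqrt T$ is then the event $R_T^i>x\sqrt T/w^i$, and Markov's inequality
applies.

For (b), take $\ell^j=\log(e/w^j)$. Then $Q_k\leq2^{k/2}(1+H(w))$. For every $i$, the
regret within run $k$, multiplied by $w^i$, is at most
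\[
(13+\xi^*+\xi^0)Q_k+\Big(12+2\max_{j\in J}\frac{\xi^j}{\ell^j}\Big)2^{k/2}.
\]
The maximum is at most $1+\sum_j\max\{\xi^j-\ell^j,0\}$, which has expectation at
most $1+\sum_je^{-\ell^j}\leq2$. Summing over the runs proves (b).

For (c), suppose that some master guarantees $\Prob[W_T\leq f]\geq\frac34$, where
$f\geq1$. Then it also guarantees with this probability that $W_t\leq f$ for all
$t\leq T$, because an adaptive adversary can set all costs to zero after the first
violation. Let the master follow expert $0$ after time $T$. It then
$\frac14$-attains the envelope with $B^0\equiv f/w^0$ and, for $i\geq1$, with
$B_t^i=f/w^i$ up to time $T$ and $B_t^i=\infty$ afterwards.

Apply Theorem \ref{thMain} with $\alpha=0$, and keep only the pairs with
$k=\lfloor\log_2T\rfloor$ in (\ref{eqBudget}) and (\ref{eqKraft}). Since
$w\log\frac1w\leq w\ell+e^{-\ell}$ for all $w>0$ and all $\ell$, we obtain
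\begin{equation}\label{eqEntropy}
\sum_{i\geq1:\ w^i>2Cf/T}w^i\log\frac1{w^i}\ \leq\ \frac{2C^2f^2}{w^0T}+1.
\end{equation}
For $f=x\sqrt T$, the right hand side does not depend on $T$, while the left hand
side tends to infinity.
\end{Proof}

Infinite entropy is not an exotic case. The universal prior $2^{-\mathrm K(i)}$, with
$\mathrm K$ the prefix complexity, is at least a constant multiple of each computable
summable sequence \cite{LV}. So it is $\Omega(1/(i\log^{1+\eps}i))$ for each
$0<\eps<1$. If $f\leq T^{3/4}$, then the experts $i\leq T^{1/5}$ contribute
$\Omega(\log^{1-\eps}T)$ to the left hand side of (\ref{eqEntropy}). Hence this prior
requires $f=\Omega\big((T\log^{1-\eps}T)^{1/2}\big)$.

Our last consequence concerns the passage of time. We ask how small the regret to
expert $0$ can be if we demand nothing but sublinear bounds for the others. With two
experts and a known horizon $T\geq\eps^{-2}$, Proposition \ref{propEpoch} gives
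regrets $O(1/\eps)$ and $O(\eps T)$. So at any single horizon, the regret to expert
$0$ may grow arbitrarily slowly. This is no longer true over unbounded time.

\begin{Theorem}\label{thFavored}
Let $f\geq1$ be nondecreasing, with $f(T)/T^\alpha$ nonincreasing. There is a
$\delta$-attainable envelope with $B_T^0=O(f(T))$ and $B_T^i=o(T)$ for every $i$ if
and only if
\[
\frac{f(T)}{\log T\log\log T}\to\infty.
\]
For attainability in expectation, the condition is $f(T)/\log T\to\infty$. Both
conditions are already necessary for two experts.
\end{Theorem}

\begin{Proof}
Let such an envelope be $\delta$-attainable, so that a multiple of it is
$\delta$-affordable. For large $K$, all pairs $(1,k)$ with $K/2<k\leq K$ are active.
Their lengths sum to at least $\frac K2\log\frac K2$, and the smallest of their
ratios $2^k/b_k^1$ tends to infinity with $K$. By (\ref{eqBudget}),
$f(2^K)/(K\log K)\to\infty$, and the condition follows by monotonicity of $f$.

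Conversely, assume the condition. Then there are integers $r_k\to\infty$ with
$r_0=0$, $r_{k+1}-r_k\in\{0,1\}$, and $r_k^2\,k\log(k+2)\leq f(2^k)$. Let $k_i$ be the
first $k$ with $r_k\geq i$. Put $B^0=f$, and for $i\geq1$ put
\[
B_T^i=f(T)+2^{k_i}+\frac{2^k}{\max\{r_k,1\}}\qquad\mbox{for }2^k\leq T<2^{k+1}.
\]
This is an envelope with $B_T^i=o(T)$, and each active pair has $i\leq r_k\leq k$.
The lengths $\ell_k^i=\log\big((i+1)^2(k+2)^2/\delta\big)$ satisfy (\ref{eqKraft}).
With them, the left hand side of (\ref{eqBudget}) is
$O(r_K^2K\log(K+2))=O(f(2^K))$. So Theorem \ref{thMain} applies.

In the expectation case all lengths are $1$, which removes the factors $\log K$ and
$\log(k+2)$ from both arguments.
\end{Proof}

\section{Discussion}\label{secDC}

Theorem \ref{thMain} can be summarized in one rule.

\begin{quote}\itshape
To control its actual regret against an adaptive bandit, a master has to pay for a
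separate test of every expert on every time scale where the bound is not trivial.
The error probabilities of all these tests have to add up to at most $\delta$. Up to
a constant factor, nothing more is needed.
\end{quote}

Poland \cite{Poland} proposed that guarantees against oblivious adversaries carry
over to adaptive ones. For the expected regret to a fixed expert, Theorem
\ref{thMain}(b) supports this view: the attainable envelopes are the same up to a
constant factor. For the actual regret, Theorem \ref{thEntropy} shows that they
differ. The bound $O(\sqrt T/w^i)$ carries over exactly for the priors of finite
entropy, and for the other priors no change of algorithm helps.

Several questions remain open. We have made no attempt to optimize the constants. We
do not know the criterion when $B^0$ grows almost linearly over long stretches, or
when the most favored expert changes with time. Nor do we know which envelopes are
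$\delta$-attainable, at all times together, against oblivious adversaries. Finally,
our master computes its sampling probabilities explicitly. It would be interesting to
see whether FPL with expert-dependent perturbations attains all $\delta$-affordable
envelopes as well.

\end{document}
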